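\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newcommand{\fail}{\mathsf{Fail}}
\newcommand{\failact}{\mathsf{Fail}^{\mathrm{act}}}
\newcommand{\elig}{\mathsf{Eligible}}
\newcommand{\act}{\mathsf{Active}}
\newcommand{\run}{\mathsf{Run}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\exec}{\mathsf{exec}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\fsim}{\succcurlyeq}
\newcommand{\idlesim}{\succcurlyeq_{\mathit{idle}}}
\newcommand{\down}{{\downarrow}}
\DeclareMathOperator{\nat}{nat}
\DeclareMathOperator{\rct}{rct}
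\DeclareMathOperator{\lax}{laxity}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{A shorter proof of the idle tasks simulation theorem\\
for sporadic tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindstr\"om, Geeraerts and Goossens used an antichain algorithm to
accelerate the exact schedulability test of Baker and Cirinei. Their
main theorem concerns constrained deadline sporadic tasks, run in
discrete time on identical processors by a deterministic memoryless
scheduler. It states that the idle tasks preorder is a simulation
relation on the Baker-Cirinei automaton. We give a shorter proof under
the same hypotheses. Moving up in the preorder and letting time pass
both subtract a vector from the next arrival times, and the theorem
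comes down to the fact that two such subtractions commute. We also
give a short proof, by a known distance argument, that their algorithm
is correct for every finite automaton and every simulation preorder.
\end{abstract}

\section{Introduction}

This paper concerns exact schedulability tests for sporadic tasks with
constrained deadlines, in discrete time, on identical multiprocessor
platforms. Baker and Cirinei~\cite{BC07} reduced this problem to
reachability in a finite automaton of exponential size.

Lindstr\"om, Geeraerts and Goossens~\cite{LGG11} showed that much of
the automaton can often be skipped. When two states differ only in
that some idle tasks may request their next job sooner in the first,
the second need not be explored. Their main
theorem~\cite[Theorem~17]{LGG11} justifies this rule: for a
deterministic memoryless scheduler, this \emph{idle tasks preorder} is
a simulation relation. A second theorem~\cite[Theorem~15]{LGG11}
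states that a breadth-first search may be pruned by any simulation
relation.

\paragraph{Related work.}
The model, the preorder, the algorithm and both theorems are those
of~\cite{LGG11}, which builds on the antichain algorithms
of~\cite{DDHR06,DR10}. A journal version~\cite{GGL13} treats arbitrary
deadlines. Picard \emph{et al.}~\cite{PPGG24} prove an analogue of the
main theorem for dual-criticality tasks on one processor. Other ways
of pruning the state space have been developed for fixed
priorities~\cite{SL14,BBT15} and for scheduling games~\cite{GGN17}.

We borrow several ideas. As in~\cite{LGG11}, a request is answered by
the same request, and memorylessness makes the scheduler take the same
decision. Carrying a fixed difference vector across a transition is
the usual monotonicity argument for Petri nets (see~\cite{FS01}).
Exchanging operations that touch disjoint variables is the basis of
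partial-order methods~\cite{God96}. Proving an antichain algorithm
correct through the distance to the target is an idea that we take
from Abdulla \emph{et al.}~\cite{ACHMV10}.

\paragraph{This research.}
Our contribution is a simpler proof of the main theorem. Let
$U\ominus\delta$ be the state $U$ with its next arrival times lowered
by the vector $\delta$, stopping at zero. The states above $U$ in the
preorder have this form, and the passing of one time unit is
$\ominus\,\one$. We show that, for the vectors $\delta$ that arise and
every set $\rho$ of requests allowed in $U$, the successor map
satisfies
\[
\nxt_\rho(U\ominus\delta)=\nxt_\rho(U)\ominus\delta .
\]
This identity replaces the clause-by-clause verification of the
preorder after each kind of transition. We also reprove the second
theorem, so that no lemma of~\cite{LGG11} is used.

\paragraph{Paper organization.}
Sections~\ref{sec:problem} and~\ref{sec:automaton} fix the task model
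and the automaton. Section~\ref{sec:reach} deals with the algorithm,
and Section~\ref{sec:idle}, which needs from it only the definition of
a simulation, proves the main theorem. Section~\ref{sec:compare}
compares the proofs with earlier ones and
Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:lemma}
discusses a lemma of~\cite{LGG11} that we avoid.

\section{Problem definition}
\label{sec:problem}

A set $\tau=\{\tau_1,\ldots,\tau_n\}$ of independent sporadic tasks
shares $m$ identical processors in discrete time. Task $\tau_i$ has
three positive integer parameters $T_i$, $D_i$ and $C_i$, with
$D_i\leq T_i$. It requests jobs at least $T_i$ time units apart, and
each job must receive $C_i$ units of execution within $D_i$ units of
its request. Jobs may be preempted and may migrate, but use at most
one processor at a time. The question is whether a given scheduler
meets all deadlines, whatever the request times.

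\section{The Baker-Cirinei automaton}
\label{sec:automaton}

We recall the definitions of~\cite{LGG11}, writing transitions as
functions.

\begin{definition}[Automaton]
An \emph{automaton} $A=\langle V,E,S_0,F\rangle$ consists of a finite
set $V$ of states, a set $E\subseteq V\times V$ of edges, an initial
state $S_0\in V$ and a target $F\subseteq V$. The target is
\emph{reachable} if some path, possibly with no edge, leads from $S_0$
to a state of $F$.
\end{definition}

\begin{definition}[System states]
A \emph{system state} $S=\langle\nat_S,\rct_S\rangle$ gives each task
$\tau_i$ an earliest next arrival time
$\nat_S(\tau_i)\in\{0,\ldots,\max_j T_j\}$ and a remaining computation
time $\rct_S(\tau_i)\in\{0,\ldots,\max_j C_j\}$. We let
\begin{align*}
\act(S)&=\{\tau_i\mid \rct_S(\tau_i)>0\},\\
\elig(S)&=\{\tau_i\mid \nat_S(\tau_i)=\rct_S(\tau_i)=0\}.
\end{align*}
Tasks outside $\act(S)$ are \emph{idle}.
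\end{definition}

\begin{definition}[Failure states]
Let
\[
\lax_S(\tau_i)=\nat_S(\tau_i)-(T_i-D_i)-\rct_S(\tau_i).
\]
Then $\fail$ is the set of states in which some task has negative
laxity, and $\failact$ is the set of states in which some
\emph{active} task has negative laxity.
\end{definition}

The target printed in~\cite[Definition~6]{LGG11} is $\fail$. It
contains the all-zero initial state as soon as some $D_i<T_i$, so
deadline misses are better described by $\failact$, which is the
condition used in~\cite{GGN17}. Our proof covers both targets.

\begin{definition}[Scheduler]
A (deterministic) \emph{scheduler} $\run$ assigns to each state $S$ a
set $\run(S)\subseteq\act(S)$ of at most $m$ tasks. It is
\emph{memoryless} if $\run(S)=\run(U)$ whenever $S$ and $U$ have the
same active tasks and give each of these tasks the same $\nat$ and the
same $\rct$.
\end{definition}

Transitions are built from three operations on a state $S$.
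\begin{enumerate}
\item For $\rho\subseteq\elig(S)$, the state $\req_\rho(S)$ is
  obtained by setting $\nat(\tau_i)$ to $T_i$ and $\rct(\tau_i)$ to
  $C_i$ for each $\tau_i\in\rho$.
\item The state $\exec(S)$ is obtained by subtracting $1$ from
  $\rct(\tau_i)$ for each $\tau_i\in\run(S)$.
\item For a vector $\delta\colon\tau\to\{0,1,2,\ldots\}$, we let
  \[
  S\ominus\delta=\langle\max\{\nat_S-\delta,0\},\ \rct_S\rangle,
  \]
  where the maximum is taken task by task.
\end{enumerate}
Two subtractions commute, since
\begin{equation}\label{eq:commute}
(S\ominus\delta)\ominus\varepsilon=S\ominus(\delta+\varepsilon).
\end{equation}
In the terms of~\cite{LGG11}, $\req_\rho(S)$ is the $\rho$-request
successor of $S$, and $\exec(S)\ominus\one$ is its clock-tick
successor, where $\one$ is the all-ones vector. An edge is a request
followed by a tick.

\begin{definition}[Baker-Cirinei automaton]
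Let $F$ be $\fail$ or $\failact$. The automaton $A(\tau,\run,F)$ has
all system states as its states, the all-zero state as $S_0$, and $F$
as its target. Its edges lead from $S$ to
\[
\nxt_\rho(S)=\exec(\req_\rho(S))\ominus\one,
\]
for every state $S$ and every $\rho\subseteq\elig(S)$, including
$\rho=\emptyset$.
\end{definition}

Up to the first deadline miss, paths from $S_0$ are the executions of
the system, and an active task has negative laxity exactly when its
job needs more time than remains before its deadline. So $\run$ can
miss a deadline iff $\failact$ is reachable. This is the reduction
of~\cite{BC07}. The results below are statements about automata and do
not depend on it.

\section{Solving the reachability problem}
\label{sec:reach}

\begin{definition}[Simulation]\label{def:sim}
A \emph{simulation relation} for $A=\langle V,E,S_0,F\rangle$ is a
preorder $\fsim$ on $V$ such that, whenever $S\fsim U$:
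\begin{enumerate}
\item for each edge $(U,U')$ there is an edge $(S,S')$ with
  $S'\fsim U'$;
\item if $U\in F$, then $S\in F$.
\end{enumerate}
We write $S\succ U$ if $S\fsim U$ and $U\not\fsim S$.
\end{definition}

For $X\subseteq V$, let $\Succ(X)$ be the set of successors of states
of $X$. Let $\Max(X)$ be the set of $U\in X$ such that no $S\in X$ has
$S\succ U$. Since $X$ is finite, each of its states is simulated by a
state of $\Max(X)$. Algorithm~\ref{algo:anti} is the improved
traversal of~\cite[Algorithm~2]{LGG11}.

\begin{algorithm}
$i\leftarrow0$; $\tR_0\leftarrow\{S_0\}$\;
\Repeat{$\tR_i=\tR_{i-1}$}{
  $i\leftarrow i+1$\;
  $\tR_i\leftarrow\Max\bigl(\tR_{i-1}\cup\Succ(\tR_{i-1})\bigr)$\;
  \If{$\tR_i\cap F\neq\emptyset$}{\Return{\texttt{Reachable}}\;}
}
\Return{\texttt{Not reachable}}\;
\caption{Antichain traversal.\label{algo:anti}}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~15]{LGG11}}]\label{thm:algo}
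For every finite automaton and every simulation relation for it,
Algorithm~\ref{algo:anti} terminates, and it returns
\textup{\texttt{Reachable}} iff $F$ is reachable.
\end{theorem}

\begin{proof}
Let $d(X)$ be the least number of edges on a path from $X$ to $F$, or
$\infty$ if there is no such path. If $X$ misses $F$, then
$d(X)=1+d(\Succ(X))$. Thus, for every $X$,
\[
d(X\cup\Succ(X))=\max\{d(X)-1,0\}.
\]
Also $d(\Max(X))=d(X)$. Indeed $\Max(X)\subseteq X$, and by
Definition~\ref{def:sim} a path from $U\in X$ to $F$ can be copied,
edge by edge, from a state of $\Max(X)$ that simulates $U$. Hence,
with $k=d(\{S_0\})$,
\[
d(\tR_i)=\max\{k-i,0\}.
\]

If $k$ is finite, this number decreases at each iteration until it is
$0$. So the sets cannot stabilise before they meet $F$, and the
algorithm returns \texttt{Reachable} at iteration $\max\{k,1\}$.

If $k=\infty$, no $\tR_i$ meets $F$, and only termination remains to
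be shown. A state $U$ dropped at iteration $i$ satisfies $S\succ U$
for some $S\in\tR_i$. Each state of $\tR_j$ is simulated by one of
$\tR_{j+1}$, so by transitivity $U$ is strictly simulated in every
later set, and never comes back. Each of the finitely many states
therefore enters and leaves at most once, and the sets stabilise.
\end{proof}

\section{Idle tasks simulation relation}
\label{sec:idle}

\begin{definition}[Idle tasks preorder~\cite{LGG11}]\label{def:idle}
For system states $S$ and $U$, we write $S\idlesim U$ if
$\rct_S=\rct_U$ and $\nat_S\leq\nat_U$, with equality on $\act(U)$.
\end{definition}

This relation is a partial order, and by its definition
\begin{equation}\label{eq:up}
U\ominus\delta\idlesim U
\quad\text{if $\delta$ vanishes on $\act(U)$.}
\end{equation}

\begin{theorem}[{\cite[Theorem~17]{LGG11}}]\label{thm:idle}
Let $\tau$ be a task set as in Section~\ref{sec:problem}, let $\run$
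be a deterministic memoryless scheduler for $\tau$ on $m$ processors,
and let $F$ be $\fail$ or $\failact$. Then $\idlesim$ is a simulation
relation for $A(\tau,\run,F)$.
\end{theorem}

\begin{proof}
Let $S\idlesim U$. Then $S=U\ominus\delta$ with
$\delta=\nat_U-\nat_S$. Subtracting $\delta$ changes no $\rct$ and
raises no laxity, so $U\in F$ implies $S\in F$.

Now let $\rho\subseteq\elig(U)$ and $P=\req_\rho(U)$. The vector
$\delta$ vanishes on $\act(U)$ by Definition~\ref{def:idle}, and on
$\rho$ because $0\leq\delta\leq\nat_U$.

As it vanishes on $\rho$, we have $\rho\subseteq\elig(S)$ and
$\req_\rho(S)=P\ominus\delta$. As it vanishes on
$\act(P)=\act(U)\cup\rho$, memorylessness gives
$\run(P\ominus\delta)=\run(P)$. Since $\exec$ changes only $\rct$, we
get from~\eqref{eq:commute}
\begin{align*}
\nxt_\rho(S)&=\exec(P\ominus\delta)\ominus\one\\
 &=(\exec(P)\ominus\delta)\ominus\one
  =\nxt_\rho(U)\ominus\delta .
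\end{align*}
Every task active in $\nxt_\rho(U)$ is active in $P$,
so~\eqref{eq:up} yields $\nxt_\rho(S)\idlesim\nxt_\rho(U)$.
\end{proof}

As in~\cite{LGG11}, the scheduler need not be work-conserving and the
states need not be reachable. Theorems~\ref{thm:algo}
and~\ref{thm:idle} together give the correctness of the test.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:idle},
Algorithm~\ref{algo:anti} with $\idlesim$ decides whether $F$ is
reachable in $A(\tau,\run,F)$.
\end{corollary}

\section{Comparison with earlier proofs}
\label{sec:compare}

The proof of Theorem~\ref{thm:idle} in~\cite{LGG11} treats the
preorder as three clauses: equal $\rct$, ordered $\nat$ for idle
tasks, and equal $\nat$ for active tasks. It verifies all three after
the request and again after the tick. Two of these six verifications
split further, according to whether a task requests or runs. The proof
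of the dual-criticality analogue in~\cite[Appendix~B]{PPGG24} also
re-establishes the preorder after each intermediate transition. We
have not compared our proof with that of~\cite{GGL13}, which addresses
the more general arbitrary deadline model.

The cases arise because tasks move between the clauses: a request
makes a task active, and a completion makes it idle. Our proof fixes
$\delta$ once. The tasks on which $\delta$ is nonzero are idle and
ineligible in $U$, so they take no part in the step except that their
clocks advance. We therefore never ask which tasks run or finish, and
we check the preorder only once, at the end. The argument also shows
that the request is allowed in the simulating state, a point left
implicit in~\cite{LGG11}.

The proof of Theorem~\ref{thm:algo} in~\cite{LGG11} compares the
algorithm with plain breadth-first search, through two lemmas on
$\Max$ and an argument by contradiction. The distance argument needs
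none of these. It also covers preorders that are not antisymmetric,
for which the comparison lemma can fail (Appendix~\ref{app:lemma}).

\section{Conclusions and future work}
\label{sec:conclusions}

For constrained deadlines and deterministic memoryless schedulers, the
idle tasks preorder is a simulation because bringing forward the next
arrival of a waiting task commutes with a step of the system. We have
not treated the arbitrary deadline model of~\cite{GGL13} or the
dual-criticality model of~\cite{PPGG24}. It would be natural to look
for the same identity there.

\appendix

\section{The comparison with breadth-first search}
\label{app:lemma}

Nothing above depends on this appendix. Let $R_0=\{S_0\}$ and
$R_i=R_{i-1}\cup\Succ(R_{i-1})$. Lemma~14 of~\cite{LGG11} states that
$\tR_i=\Max(R_i)$ for every simulation relation.

This can fail when distinct states simulate each other. Take five
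states $S_0,a,b,c,e$, the edges $(S_0,a)$, $(S_0,b)$, $(a,c)$ and
$(b,e)$, and $F=\emptyset$. Let $\fsim$ consist of equality together
with $a\fsim b$, $c\fsim e$ and $e\fsim c$. This is a simulation
relation, yet $\tR_2=\{S_0,a,c\}$ while $\Max(R_2)=\{S_0,a,c,e\}$.

The lemma does hold for partial orders, and so for $\idlesim$. Write
$\down X$ for the set of states simulated by some state of $X$. We
have $\down\Max(X)=\down X$ and
$\Succ(\down X)\subseteq\down\Succ(X)$. The inclusion shows that
$\down(X\cup\Succ(X))$ depends only on $\down X$, so
$\down\tR_i=\down R_i$ by induction. For a partial order
$\Max(\down X)=\Max(X)$, and hence $\tR_i=\Max(\tR_i)=\Max(R_i)$.

\end{document}
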